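# On-Line Sampling for Association Rules Can Stop Almost as Soon as the Sample Is Right

Claude

*Autonomous unpublished manuscript*

**Abstract**

On-line sampling decides which itemsets of a collection $C$ are frequent by drawing random transactions until a stopping rule applies. Domingo, Gavaldà and Watanabe classify an itemset at distance $\gamma_0$ from the threshold with a number of transactions that grows like $\ln|C|/\gamma_0^2$. Their bound and its successors pay for errors that the sample might make. We give an algorithm that pays for the errors it does make. Let $T$ be the first time, past a start-up time $t_0$, at which no itemset on the wrong side of the threshold has error above $\gamma_0$. Recognizing $T$ requires knowledge of the database. Nevertheless, for any $\eta\in(0,1]$, our algorithm classifies the itemset within $(1+\eta)T$ transactions with high probability, on every database. In $t_0$, the term $\ln|C|$ is divided by $\gamma_0$ instead of $\gamma_0^2$. If the frequencies leave a gap around the threshold, the whole algorithm halts within a factor $1+\eta$ of the first time past $t_0$ at which the sample is right. We also show that the factor cannot be a constant below 1, and that this halting guarantee requires the term $\ln|C|/\gamma_0$.

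## 1 Introduction

The expensive step in mining association rules is finding the itemsets whose frequency reaches a minimum support $\sigma$. Random sampling reduces this cost if we tolerate mistakes on itemsets with frequency between $\sigma$ and a lowered threshold $\sigma'=\sigma-\gamma$. The difficulty is knowing when the sample is large enough. Early experiments found that samples give the right answer well before the Chernoff bound guarantees it [18, 19].

Domingo, Gavaldà and Watanabe [6] addressed this by drawing transactions one at a time. With probability $1-\delta$, their algorithm ASAR classifies a frequent itemset of frequency $\sigma'+\gamma_0$ after about

$$\frac{2}{\gamma_0^2}\ln\frac{|C|(\tau+1)}{\delta}$$

transactions, where $\tau$ is its worst case sample size [6, Theorem 4.1].

Several parts of this bound have since been improved. Variance-sensitive and time-uniform inequalities [9, 12] replace $\ln\tau$ by $\ln\ln(1/\gamma_0)$. Sequential step-down tests [1] remove decided itemsets from the union bound. The VC dimension [14] and Rademacher averages [13, 15] exploit dependence among itemsets by bounding the largest error over the collection. Localization [11, 20] restricts such a bound to a region that is itself determined by a simultaneous error bound. For asymptotically Gaussian fields, resampling on an estimated boundary is used in [16].

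The finite-sample methods above all wait for an upper estimate of the error to become small. Here we compete with an observer who knows the database and watches the actual errors. The observer may even ignore every error that leaves an itemset on the correct side of the threshold.

Our main result, Theorem 5.1, is an algorithm that is slower than this observer by a factor of at most $1+\eta$, on the same stream of transactions. Nothing is assumed about the dependence among itemsets. The comparison begins at a start-up time which, for fixed $\eta$, is of order

$$\frac{\sigma+\gamma_0}{\gamma_0^2}\Big(\ln\frac1\delta+\ln\ln\frac{3|C|}{\gamma_0}\Big)+\frac{\ln|C|}{\gamma_0}.$$

We know of no earlier guarantee of this kind. In Section 6 we give databases on which union bounds and bounds on the largest error need $\Omega(\gamma_0^{-3})$ transactions, while our algorithm needs $O(\gamma_0^{-2}\ln(1/\gamma_0))$.

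The algorithm looks only at a narrow band around the threshold. Up to lower order terms, the width of the band is a constant times that of a confidence interval for one itemset. We show that the itemsets in this band reveal how far any itemset can have crossed the threshold.

Two ingredients have close relatives in earlier work. First, for Gaussian data, Gutmann and Maymin [8] and Sood [17] showed that an unadjusted test of the closest comparison verifies a whole selection. Theorem 3.1, which serves as a warm-up, is a counterpart of that phenomenon for counts, with a different proof. Second, Lemma 4.1 applies Lindeberg's replacement method to a smoothed maximum, a device from [4, 5]. We keep the replacement error multiplicative, which avoids the factor 2 of symmetrization.

Section 2 fixes the notation. Section 3 treats the case of an empty band, and Section 4 analyzes its efficiency. Section 5 gives the main algorithm. Section 6 compares the bounds and proves lower bounds, and Section 7 concludes.

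## 2 Preliminaries

Let $\mathcal T$ be a database and $C$ a collection of $m\ge1$ itemsets. Transactions $z_1,z_2,\dots$ are drawn independently and uniformly from $\mathcal T$, and $S_t$ consists of the first $t$. We write $Y(z)=1$ if $z$ contains the itemset $Y$, and $Y(z)=0$ otherwise. Put

$$p_Y=\mathrm{fr}(Y,\mathcal T),\qquad N_t(Y)=t\cdot\mathrm{fr}(Y,S_t)=\sum_{i\le t}Y(z_i),\qquad \xi_Y(z)=Y(z)-p_Y .$$

Fix $0<\sigma'\le\sigma<1$, $\gamma=\sigma-\sigma'$, $\delta\in(0,1/2]$ and $\eta\in(0,1]$. An algorithm is *reliable* if, on every database, with probability at least $1-\delta$ its declarations respect the conditions of [6]:

(C1) No $X\in C$ with $p_X\ge\sigma$ is declared non-frequent.

(C2) No $X\in C$ with $p_X<\sigma'$ is declared frequent.

A *level* is a number $a\in[\sigma',\sigma]$. A sample $S$ *misplaces* $Y$ at $a$ if $\mathrm{fr}(Y,S)<a\le p_Y$ or $p_Y<a<\mathrm{fr}(Y,S)$. The quantity watched by the observer is

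$$e_a(S)=\max\{\,|\mathrm{fr}(Y,S)-p_Y| : Y\in C \text{ is misplaced at } a\,\},$$

with $e_a(S)=0$ if nothing is misplaced. For $g\in(0,1]$ define

$$L=\ln\frac{\ln(3m/g)}{\eta\delta},\qquad t_0(g)=c_0\Big(\frac{\sigma L}{\eta^2g^2}+\frac{\ln m+L}{\eta^{5/2}g}\Big),$$

$$T_a(g)=\min\{\,t\ge t_0(g): e_a(S_t)\le g\,\},$$

where $c_0$ is a sufficiently large absolute constant.

We say that $\mathcal T$ has a *gap $g$ at $a$* if $|p_Y-a|\ge g$ for all $Y\in C$. In that case every misplaced itemset has error above $g$. So $T_a(g)$ is the first time $t\ge t_0(g)$ at which nothing is misplaced.

We use two standard inequalities.

**Theorem 2.1.** (Bernstein's inequality, maximal form; see [2]) Let $U_1,\dots,U_t$ be independent and centered, with $|U_i|\le1$ and total variance at most $V$. For $x>0$,

$$\Pr\Big\{\max_{s\le t}\sum_{i\le s}U_i>\sqrt{2Vx}+x\Big\}\le e^{-x}.$$

A *$v$-family* is a finite nonempty family $\mathcal F$ of centered functions on a probability space, each bounded by 1 in absolute value and of variance at most $v$. For independent draws $z_i$ from the space, let $\Phi_t=\max_{f\in\mathcal F}\sum_{i\le t}f(z_i)$.

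**Theorem 2.2.** (Bousquet [3], Klein and Rio [10]) For a $v$-family and $x>0$,

$$\Pr\Big\{|\Phi_t-\mathbb E\Phi_t|>\sqrt{2x(tv+2\mathbb E\Phi_t)}+x\Big\}\le2e^{-x}.$$

Our algorithms work in stages. Set $\theta=\eta/8$, $\beta=\theta/40$, $\ell=\lceil\ln 2m\rceil$, and

$$n_1=\lceil8/\theta\rceil,\qquad h_k=\lceil\theta n_k/2\rceil,\qquad n_{k+1}=n_k+2h_k,\qquad x_k=\ln\frac{100\,\ell k^2}{\delta},$$

$$u_k(a)=\sqrt{2an_kx_k}+\frac{24(\ell+x_k)}{\beta\sqrt\theta},\qquad g_k(a)=\frac{6u_k(a)}{\beta n_k}.$$

These choices give

$$1+\theta\le\frac{n_{k+1}}{n_k}\le1+\frac{5\theta}4,\qquad\sum_k\ell e^{-x_k}\le\frac{\delta}{60}.\tag{1}$$

For $t\ge n_1$, the *stage of $t$* is the index $k\ge4$ with $n_{k-3}\le t<n_{k-2}$.

**Lemma 2.3.** If $t\ge t_0(g)$, then $t\ge n_1$, and the stage $k$ of $t$ satisfies $n_{k+1}\le(1+\eta)t$ and $g_k(a)\le g$ for every level $a$.

**Proof.** The first claim holds for large $c_0$. By (1), $n_{k+1}\le(1+5\theta/4)^4t\le e^{5\eta/8}t\le(1+\eta)t$.

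Write $t=\rho\,t_0(g)/c_0$ with $\rho\ge c_0$. We have $k=O(\eta^{-1}\ln t)$ and $\ln t=O(e^L+\ln\rho)$, and each of $\ell$, $1/\eta$, $1/\delta$ is $O(e^L)$. Hence $x_k=O(L+\ln\rho)=O(\sqrt\rho\,L)$, and

$$g_k(a)=O\Big(\frac1\eta\sqrt{\frac{\sigma x_k}{t}}+\frac{\ell+x_k}{\eta^{5/2}t}\Big)=O(\rho^{-1/4}g).$$

This is at most $g$ for large $c_0$. □

## 3 Empty Band Sampling Algorithm

Figure 1 shows algorithm EBAR, for *Empty Band sampling for Association Rules*. It waits until no count lies in a band around $an$. The width of the band does not depend on $C$.

```
Algorithm EBAR(C, a, δ, η)
1  for k = 1, 2, ... do
2     n ← n_k;  extend the sample to n transactions;
3     y ← ln(4k²/δ);  r ← sqrt(2any) + 3y;
4     if |N_n(Y) − an| > r for all Y ∈ C then
5        declare frequent each X with N_n(X) > an;
6        declare the others non-frequent, and halt;
7  end
```

Figure 1: Pseudo-code of algorithm EBAR.

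**Theorem 3.1.** For every level $a$, algorithm EBAR is reliable.

**Proof.** Fix a stage. The expected final count of $Y$, given the first $s$ transactions, is

$$D_s(Y)=N_s(Y)+(n-s)p_Y.\tag{2}$$

It moves from $np_Y$ to $N_n(Y)$ in steps of size at most 1. So if $S_n$ misplaces $Y$, then $|D_s(Y)-an|\le1/2$ for some $s\le n$.

Let $s$ be the first time at which some itemset satisfies this inequality, and let $J$ be the first such itemset in a fixed order. Condition on $s$ and on the transactions up to time $s$, which determine $J$. Then $N_n(J)-D_s(J)$ is a sum of independent centered variables with total variance at most

$$(n-s)p_J\le D_s(J)\le an+1/2 .$$

By Theorem 2.1, except with probability $2e^{-y}$,

$$|N_n(J)-an|\le\tfrac12+\sqrt{(2an+1)y}+y\le r,$$

and then $J$ prevents the algorithm from halting at this stage. The probability of ever halting with a misplaced itemset is therefore at most $\sum_k\delta/(2k^2)\le\delta$. If nothing is misplaced when the algorithm halts, (C1) and (C2) hold. □

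## 4 Efficiency: a Square Root Law for the Largest Error

To bound the halting time, we must show that a sample that is right at time $t$ is right with some margin soon afterwards. This follows if the largest deviation grows like $\sqrt t$, up to a factor close to 1.

The *width* of a $v$-family is $w(\mathcal F)=\mathbb E\max_fG_f\ge0$, where $G$ is the centered Gaussian vector with the same covariance as $(f(z))_{f\in\mathcal F}$.

**Lemma 4.1.** Let $\mathcal F$ be a $v$-family of width $w$, and let $x>0$. With probability at least $1-2e^{-x}$,

$$|\Phi_t-\sqrt t\,w|\le\beta\sqrt t\,w+\sqrt{2tvx}+\frac{24(x+\ln|\mathcal F|)}\beta .$$

**Proof.** Let $M=|\mathcal F|$, $\lambda=\beta/16$ and $U=(f(z))_{f\in\mathcal F}$. For $y\in\mathbb R^M$ define

$$\Psi(y)=\frac1\lambda\ln\sum_ie^{\lambda y_i},\qquad\pi_i(y)=\frac{e^{\lambda y_i}}{\sum_je^{\lambda y_j}},\qquad H(y)=\frac\lambda4\sum_{i,j}\pi_i(y)\pi_j(y)\,\mathbb E(U_i-U_j)^2 .$$

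Then $0\le\Psi(y)-\max_iy_i\le(\ln M)/\lambda$. The second derivative of $\Psi$ in direction $U$ is $\frac\lambda2\sum_{i,j}\pi_i\pi_j(U_i-U_j)^2$.

On the segment from $y$ to $y+U$, each $\pi_i$ stays within a factor $e^{2\lambda}$ of $\pi_i(y)$. Since $\mathbb EU=0$, Taylor's formula gives

$$e^{-4\lambda}H(y)\le\mathbb E\Psi(y+U)-\Psi(y)\le e^{4\lambda}H(y).\tag{3}$$

Next let $0<\alpha\le2$. Gaussian integration by parts gives

$$\mathbb E\Psi(y+\alpha G)-\Psi(y)=\alpha^2\int_0^1\mathbb EH(y+\alpha\sqrt s\,G)\,ds .$$

Put $G'=\alpha\sqrt s\,G$, whose coordinates have standard deviation at most 2. Moving from $y$ to $y+G'$ multiplies $\pi_i\pi_j$ by

$$Q=e^{\lambda(G_i'+G_j')}\Big/\Big(\sum_l\pi_l(y)e^{\lambda G_l'}\Big)^2 .$$

Jensen's inequality yields both

$$\mathbb EQ\le\mathbb E\exp\Big(\lambda\big(G_i'+G_j'-2\textstyle\sum_l\pi_l(y)G_l'\big)\Big)\le e^{32\lambda^2}\le e^{4\lambda}$$

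and

$$\mathbb EQ\ge e^{\mathbb E\ln Q}\ge\Big(\sum_l\pi_l(y)\,\mathbb Ee^{\lambda G_l'}\Big)^{-2}\ge e^{-4\lambda^2}\ge e^{-4\lambda}.$$

So $\mathbb E\Psi(y+\alpha G)-\Psi(y)$ lies between $\alpha^2e^{-4\lambda}H(y)$ and $\alpha^2e^{4\lambda}H(y)$. Comparing with (3), for every $y$,

$$\mathbb E\Psi(y+e^{-4\lambda}G)\le\mathbb E\Psi(y+U)\le\mathbb E\Psi(y+e^{4\lambda}G).$$

Replace the $t$ independent copies of $U$ by Gaussian vectors one at a time, and return from $\Psi$ to the maximum. Since $|e^{\pm\beta/4}-1|\le0.3\beta$, we obtain

$$|\mathbb E\Phi_t-\sqrt t\,w|\le0.3\beta\sqrt t\,w+16(\ln M)/\beta .\tag{4}$$

By Theorem 2.2 and (4), with probability at least $1-2e^{-x}$,

$$|\Phi_t-\mathbb E\Phi_t|\le\sqrt{2tvx}+\frac\beta2\mathbb E\Phi_t+\frac{3x}\beta\le\sqrt{2tvx}+0.65\beta\sqrt t\,w+8\ln M+\frac{3x}\beta .$$

Adding (4) proves the lemma. □

We apply this to a family that describes misplacement. Fix a level $a$. Let $d_Y=|p_Y-a|$, and let $b_Y=1$ if $p_Y<a$ and $b_Y=-1$ otherwise. For $g>0$, let $\mathcal F_g$ consist of the functions

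$$f_Y=\frac{g}{\max\{g,d_Y\}}\,b_Y\,\xi_Y,\qquad Y\in C .$$

Since $p_Y\le a+d_Y$, this is an $(a+g)$-family. Its width $w(g)$ is a bounded continuous function of $g$. By the definition of misplacement, its maximum $\Phi_t$ satisfies

$$\Phi_t>tg\iff e_a(S_t)>g.\tag{5}$$

At a fixed stage $k$ we write $n=n_k$, $x=x_k$ and $u=u_k(a)$. If $g\ge g_k(a)$, then $u\le\beta ng/6$ and $x\le\beta u/24$, so

$$\sqrt{2n(a+g)x}+\frac{24(\ell+x)}{\beta\sqrt\theta}\le u+\sqrt{2ngx}\le\frac{\beta ng}3.\tag{6}$$

**Lemma 4.2.** Let $k\ge4$ and $g\ge g_k(a)$.

(a) If $w(g)\le(1-8\beta)g\sqrt n$, then with probability at least $1-2e^{-x}$, every $Y$ with $d_Y\ge g$ has $|N_n(Y)-an|>3u$.

(b) If $w(g)\ge(1-8\beta)g\sqrt n$, then with probability at least $1-3e^{-x}$, we have $e_a(S_t)>g$ for all $t\in[n_{k-3},n_{k-2}]$.

**Proof.** For (a), Lemma 4.1 and (6) give

$$\Phi_n\le(1+\beta)(1-8\beta)ng+\beta ng/3\le(1-6\beta)ng .$$

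If $d_Y\ge g$, this implies $b_Y(N_n(Y)-np_Y)\le(1-6\beta)nd_Y$. Since $b_Y(an-np_Y)=nd_Y$, we get $b_Y(an-N_n(Y))\ge6\beta ng>3u$.

For (b), put $t_1=n_{k-3}$ and $t_2=n_{k-2}$. Except with probability $2e^{-x}$, Lemma 4.1 and (6) give

$$\Phi_{t_1}\ge(1-9\beta)g\sqrt{t_1n}-\beta ng/3 .$$

Condition on $S_{t_1}$ and follow one function attaining this maximum. By Theorem 2.1 and (6), except with probability $e^{-x}$, its sum stays above $\Phi_{t_1}-\beta ng/3$ up to time $t_2$. By (1), $n\le3t_2/2$ and

$$\sqrt{t_1n}\ge\frac{1+\theta}{\sqrt{1+5\theta/4}}\,t_2\ge(1+\theta/3)\,t_2 .$$

As $\theta=40\beta$ and $\beta\le1/320$, every $t\in[t_1,t_2]$ has

$$\Phi_t\ge\big((1-9\beta)(1+40\beta/3)-\beta\big)gt_2>gt_2\ge gt .$$

Now use (5). □

**Theorem 4.3.** If $\mathcal T$ has a gap $g$ at $a$, then with probability at least $1-\delta$, EBAR halts within $(1+\eta)T_a(g)$ transactions.

**Proof.** For each $k\ge4$ with $g_k(a)\le g$, at least one case of Lemma 4.2 applies, and which one is not random. By (1), the corresponding conclusions all hold except with probability $3\delta/60$.

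Let $k$ be the stage of $t=T_a(g)$. Lemma 2.3 gives $g_k(a)\le g$. Since $e_a(S_t)\le g$, the conclusion of (b) is false, so that of (a) holds. No count is then within $3u\ge r$ of $an$, and EBAR halts by time $n_k\le(1+\eta)t$. □

## 5 Refinement: the Measured Band Algorithm

Without a gap, the band may never be empty. Moreover, EBAR classifies nothing until it halts. Algorithm MBAR, for *Measured Band sampling for Association Rules*, removes both limitations. It uses the next $2h_k$ transactions to measure the fluctuation of the itemsets in the band, and sets the margin $\epsilon_k(a)$ accordingly. These transactions then join the sample for the next stage.

```
Algorithm MBAR(C, σ, σ', δ, η)
 1  for k = 1, 2, ... while some itemset is unclassified do
 2     n ← n_k;  h ← h_k;  extend the sample to n + 2h transactions;
 3     for all Y ∈ C do W(Y) ← Σ_{i=1..h} ( Y(z_{n+2i−1}) − Y(z_{n+2i}) );
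 4     for a ∈ {σ', σ} do
 5        B ← { Y ∈ C : |N_n(Y) − an| ≤ 3 u_k(a) };
 6        if B = ∅ then ε_k(a) ← 0
 7        else R ← max_{Y ∈ B} |W(Y)|;
 8             ε_k(a) ← ( (1+3β) sqrt(n/(2h)) R + 6 u_k(a) ) / n;
 9        for all unclassified X ∈ C do
10           if fr(X, S_n) > a + ε_k(a) then declare X frequent;
11           if fr(X, S_n) < a − ε_k(a) then declare X non-frequent;
12  end
```

Figure 2: Pseudo-code of algorithm MBAR. Classified itemsets still take part in lines 3 and 5.

**Theorem 5.1.** Fix a database, a level $a\in\{\sigma',\sigma\}$, an itemset $X\in C$ and a number $g\in(0,1]$. With probability at least $1-\delta$, all of the following hold for MBAR.

(i) All its declarations respect (C1) and (C2).

(ii) If $\gamma_0=|p_X-a|>0$, it classifies $X$ within $(1+\eta)T_a(\gamma_0)$ transactions.

(iii) If $\mathcal T$ has a gap $g$ at $a$, it halts within $(1+\eta)T_a(g)$ transactions.

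(iv) If $\gamma>0$, it halts within $(1+\eta)t$ transactions, where $t$ is the first time $t\ge t_0(\gamma/2)$ at which $e_{\sigma'}(S_t)$ and $e_\sigma(S_t)$ are both at most $\gamma/2$.

**Proof.** We regard $\epsilon_k(a)$ as a function of the infinite stream, defined even after the algorithm halts. At a fixed stage and level, put $\Lambda=\ell+x$ and $\kappa=\sqrt{n/(2h)}\le\theta^{-1/2}$.

*Reliability.* We show that for each stage and level, except with probability $14\ell e^{-x}$,

$$|\mathrm{fr}(Y,S_n)-a|\le\epsilon_k(a)\quad\text{for every $Y$ that $S_n$ misplaces at $a$.}\tag{7}$$

Let $V=2an+8\Lambda$ and $C_0=\{Y\in C:np_Y\le V\}$. From $\sqrt{2Vx}\le2\sqrt{anx}+4\Lambda$ we get

$$\sqrt{2Vx}+\frac{24\Lambda}{\beta\sqrt\theta}\le2u.\tag{8}$$

An itemset outside $C_0$ can be misplaced only if $N_n(Y)<np_Y/2$. By the Chernoff bound, this has probability at most $e^{-np_Y/8}\le e^{-\Lambda}$. So, except with probability $e^{-x}$, all misplaced itemsets are in $C_0$.

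Let $s_j=\lfloor jn/\ell\rfloor$ for $0\le j\le\ell$, and recall $D_s$ from (2). For $Y\in C_0$, the increment $D_{s_{j+1}}(Y)-D_{s_j}(Y)$ has variance at most $V/\ell+1$. Apply Theorem 2.1 with exponent $\Lambda$, noting that $\Lambda/\ell\le2x$. Except with probability $2m\ell e^{-\Lambda}\le\ell e^{-x}$, all these increments have absolute value at most

$$\sqrt{2(V/\ell+1)\Lambda}+\Lambda\le2\sqrt{Vx}+2\Lambda\le2u .$$

The path $D_s(Y)$ of a misplaced itemset crosses $an$. So every misplaced itemset belongs to one of the sets

$$A_j=\{Y\in C_0:|D_{s_j}(Y)-an|\le u\},\qquad0\le j\le\ell .$$

Fix $j$ and condition on $S_{s_j}$, which determines $A_j$. Suppose $A_j\neq\emptyset$, and let $w_j$ be the width of the $(V/n)$-family $\{\pm\xi_Y:Y\in A_j\}$. Each of the next three statements fails with conditional probability at most $2e^{-x}$.

First, Lemma 4.1 applied to $z_{s_j+1},\dots,z_n$, together with (8), gives

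$$\max_{Y\in A_j}|N_n(Y)-D_{s_j}(Y)|\le(1+\beta)\sqrt n\,w_j+2u.\tag{9}$$

Second, the functions $\pm(Y(z)-Y(z'))$ of a pair of transactions, for $Y\in A_j$, form a $(2V/n)$-family of width $\sqrt2\,w_j$. Apply Lemma 4.1 to the $h$ new pairs, multiply by $\kappa$, and use (8):

$$\kappa\max_{Y\in A_j}|W(Y)|\ge(1-\beta)\sqrt n\,w_j-2u.\tag{10}$$

Third, let $J$ be the first itemset of $A_j$ that maximizes $|W|$. It depends only on $S_{s_j}$ and the new pairs, so it is independent of $z_{s_j+1},\dots,z_n$. Theorem 2.1 for this single itemset gives $|N_n(J)-D_{s_j}(J)|\le\sqrt{2Vx}+x\le2u$. Hence

$$J\in B.\tag{11}$$

By (11), $B$ is nonempty and $R\ge\max_{Y\in A_j}|W(Y)|$, although the algorithm does not know $A_j$. With (9) and (10), every $Y\in A_j$ therefore satisfies

$$|N_n(Y)-an|\le3u+\frac{1+\beta}{1-\beta}(\kappa R+2u)\le(1+3\beta)\kappa R+6u=n\,\epsilon_k(a).$$

The total failure probability is at most $(1+\ell+6(\ell+1))e^{-x}\le14\ell e^{-x}$. This proves (7).

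A declaration that violates (C1) or (C2) concerns a misplaced itemset outside the margin, contrary to (7). Summing over the stages and both levels, (i) fails with probability at most $28\delta/60$.

*Efficiency.* We show that for each stage $k\ge4$ and each level, except with probability $7e^{-x}$,

$$\epsilon_k(a)\le(1-\beta)\max\{g_k(a),\,e_a(S_t)\}\quad\text{for all }t\in[n_{k-3},n_{k-2}].\tag{12}$$

Let $g^*$ be the least number $g^*\ge g_k(a)$ with $w(g^*)\le(1-8\beta)g^*\sqrt n$. It exists because $w$ is bounded and continuous, and it is not random. If $g^*>g_k(a)$, then $w(g^*)=(1-8\beta)g^*\sqrt n$ by continuity. In that case Lemma 4.2(b) gives $e_a(S_t)>g^*$ throughout the interval, except with probability $3e^{-x}$. It thus suffices to prove $\epsilon_k(a)\le(1-\beta)g^*$, except with probability $4e^{-x}$.

By Lemma 4.2(a), except with probability $2e^{-x}$, the band $B$ is contained in the fixed set $C_1=\{Y\in C:d_Y<g^*\}$. If $C_1$ is empty, then $\epsilon_k(a)=0$.

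Otherwise let $G$ be the Gaussian vector of $\mathcal F_{g^*}$, and put $\Gamma_\pm=\max_{Y\in C_1}(\pm G_Y)$. These two variables have the same law. Their mean is at most $w(g^*)$, and their variance is at most $a+g^*$ by the Gaussian Poincaré inequality [2]. For $Y\in C_1$ we have $f_Y=b_Y\xi_Y$. So the width $w'$ of $\{\pm\xi_Y:Y\in C_1\}$ satisfies

$$w'=\mathbb E\max\{\Gamma_+,\Gamma_-\}=\mathbb E\Gamma_++\tfrac12\mathbb E|\Gamma_+-\Gamma_-|\le w(g^*)+\sqrt{a+g^*}.$$

By (6), $\sqrt n\,w'\le(1-7\beta)ng^*$. Apply Lemma 4.1 to the new pairs and use (6) again. Except with probability $2e^{-x}$,

$$\kappa\max_{Y\in C_1}|W(Y)|\le(1+\beta)\sqrt n\,w'+\beta ng^*/3\le(1-5\beta)ng^*.$$

Since $B\subseteq C_1$ and $6u\le\beta ng^*$, we get

$$\epsilon_k(a)\le(1+3\beta)(1-5\beta)g^*+\beta g^*\le(1-\beta)g^*.$$

This proves (12). Over all stages and both levels, it fails with probability at most $14\delta/60$.

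For (ii), Theorem 2.1 shows that, except with probability $\delta/60$, at every stage

$$b_X(N_n(X)-np_X)\le\sqrt{2n(a+\gamma_0)x}+x .$$

Let $k$ be the stage of $T_a(\gamma_0)$. By Lemma 2.3, $g_k(a)\le\gamma_0$. So (6) gives $|\mathrm{fr}(X,S_n)-a|\ge(1-\beta/3)\gamma_0$, while (12) gives $\epsilon_k(a)\le(1-\beta)\gamma_0$. Thus $X$ is classified by the end of stage $k$, when $n_{k+1}\le(1+\eta)T_a(\gamma_0)$ transactions have been drawn.

For (iii), the proof of Theorem 4.3 shows that, except with probability $3\delta/60$, the band $B$ is empty at the stage of $T_a(g)$. Every itemset is then classified.

For (iv), Lemma 2.3 and (12) make both margins smaller than $\gamma/2$ at the stage of $t$. Every sample frequency is at distance at least $\gamma/2$ from $\sigma'$ or from $\sigma$, so every itemset is classified.

The failure probabilities add up to at most $46\delta/60$. □

## 6 Evaluation of the Bounds

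### 6.1 Comparison of the Algorithms

Every valid bound on the largest error of $S_t$ also bounds $e_a(S_t)$. So if any such bound falls to $\gamma_0$ at a time $t\ge t_0(\gamma_0)$, MBAR classifies $X$ by time $(1+\eta)t$. This applies to the VC and Rademacher bounds of [13, 14, 15], and to any future sharpening of them.

Similarly, the Hoeffding bound gives, with probability at least $1-\delta$,

$$T_a(\gamma_0)\le\Big\lceil\max\Big\{t_0(\gamma_0),\ \frac{\ln(m/\delta)}{2\gamma_0^2}\Big\}\Big\rceil .$$

The theorem of [6] covers all itemsets at once. We recover that form too, with the later improvements in variance and iterated logarithm.

**Corollary 6.1.** Take $\eta=1$ and $a\in\{\sigma',\sigma\}$. With probability at least $1-\delta$, MBAR makes no wrong declaration and classifies every $X$ with $\gamma_0=|p_X-a|>0$ within

$$O\Big(\frac{\sigma+\gamma_0}{\gamma_0^2}\Big(\ln\frac m\delta+\ln\ln\frac3{\gamma_0}\Big)\Big)$$

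transactions.

**Proof.** Assume (7) and (12), and let $\Lambda_j=\ell+x_j$. By Theorem 2.1, except with a further probability $\delta/60$, every $Y$ has error at most $\sqrt{2p_Y\Lambda_j/n_j}+\Lambda_j/n_j$ in every $S_{n_j}$.

A misplaced $Y$ with error $e$ has $p_Y\le\sigma+e$, and also $p_X\le\sigma+\gamma_0$. So $e_a(S_{n_j})$ and the error of $X$ are both below $\gamma_0/2$ once $n_j$ exceeds a constant times $(\sigma+\gamma_0)\Lambda_j/\gamma_0^2$. As in Lemma 2.3, this condition and $n_j\ge t_0(\gamma_0/2)$ hold for all $n_j$ above a number of the stated order. Apply (12) with $t$ the first such $n_j$. □

The gain can be polynomial in $1/\gamma_0$. Fix $\eta$ and $\delta$, let $g$ be a small rational, and take $\sigma'=1/2$, $\sigma=1/2+g$ and $m=2\lceil e^{1/g}\rceil$ single items. Half of the items always occur together, with frequency $\sigma$. The other half are independent, with frequency $1/4$.

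This database has a gap $g$ at $\sigma'$. At time $t=\lceil t_0(g)\rceil=O(g^{-2}\ln(1/g))$, something is misplaced with probability at most $e^{-2g^2t}+me^{-t/8}=o(1)$. So Theorem 5.1(iii) gives the last row of Table 1.

A union bound, with or without step-down, charges $\ln(m/2)\ge1/g$ for the first half of the items. The largest error in the second half is of order $\sqrt{(\ln m)/t}$, and any bound on the largest error over $C$ must cover it. This gives the other rows.

| Margin determined by | Transactions in the example |
|---|---|
| Union bound, as in ASAR [6] or with step-down [1] | $\Omega(g^{-3})$ |
| Largest error over $C$ [13, 14, 15] | $\Omega(g^{-3})$ |
| Measured band (MBAR) | $O(g^{-2}\ln(1/g))$ |

Table 1: Transactions needed to classify the frequent items of the example.

### 6.2 The Tightness of the Analysis

The following lower bounds apply to every reliable algorithm whose access to the database is by random sampling. The first is a standard change of measure argument. Let $\mathrm{kl}(p,q)$ be the relative entropy between Bernoulli distributions.

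**Theorem 6.2.** Fix rational $0<\sigma'<\sigma<1$ and $\zeta\in(0,1)$, and let $K=\mathrm{kl}(\sigma,\sigma')$. For every reliable algorithm for $m$ single items, there is a database with an item $X$ of frequency $\sigma$ such that, as $m\to\infty$:

- $e_{\sigma'}(S_t)\le\gamma$ with probability $1-o(1)$, for $t=\lceil(1+\zeta)(\ln m)/K\rceil$;
- $X$ is classified within $t'=\lfloor(1-\zeta)(\ln m)/K\rfloor$ transactions with probability at most $\delta+o(1)$.

**Proof.** Choose a rational $q<\sigma'$ so close to $\sigma'$ that

$$(1+\zeta)\,\mathrm{kl}(q+\gamma,q)>K\qquad\text{and}\qquad(1-\zeta)\,\mathrm{kl}(\sigma,q)<(1-\zeta/2)K .$$

Under $P_0$ the items are independent with frequency $q$. Under $P_j$, item $j$ has frequency $\sigma$ instead.

Under $P_j$, item $j$ is misplaced at time $t$ with probability $o(1)$. Some other item exceeds $q+\gamma$ with probability at most $me^{-t\,\mathrm{kl}(q+\gamma,q)}=o(1)$. This gives the first claim for every $j$.

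Let $E_j$ be the event that $j$ is the only item declared frequent by time $t'$. These events are disjoint, so $P_0(E_j)\le1/m$ for some $j$. By the law of large numbers, the likelihood ratio of $P_j$ to $P_0$ on $S_{t'}$ is at most $m^{1-\zeta/2}$ with $P_j$-probability $1-o(1)$. Hence $P_j(E_j)\le m^{-\zeta/2}+o(1)$. Under $P_j$, classifying $j$ by time $t'$ outside $E_j$ entails a wrong declaration. □

For fixed $\sigma'$ we have $K=O(\gamma^2)$ as $\gamma\to0$. So $t\ge t_0(\gamma)$ when $\gamma$ is small and $m$ is large. Consequently, for $\delta<1/2$, no algorithm satisfies Theorem 5.1(ii) with a constant below 1 in place of $1+\eta$.

The second bound concerns the start-up time.

**Theorem 6.3.** Let $\sigma$ and $g>0$ be rational with $\gamma\le g\le\sigma/4$. Let $\delta\le1/20$ and $m=2^r$ with $r\ge25$. For every reliable algorithm for $m$ single items, there is a database with a gap $g$ at $\sigma$ such that:

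- for each $t>1/(1-\sigma)$, the sample $S_t$ misplaces nothing at $\sigma$ with probability more than $1/4$;
- the algorithm halts within $r/(2000g)$ transactions with probability at most $3/20$.

**Proof.** Let $d=8r$ and $\nu=\lfloor d/100\rfloor\ge r/25$. We have $\sum_{i<\nu}\binom di\le2^{0.081d}<2^r$. As in the Gilbert–Varshamov construction, we can therefore choose greedily the rows of a binary $d\times r$ matrix $M$ so that any $\nu$ rows are linearly independent over $\mathbb F_2$. Let $\mathcal K=\{My:y\in\mathbb F_2^r\}$. A uniform word of $\mathcal K$, or of any coset of $\mathcal K$, is uniform on every set of $\nu$ coordinates.

Hamming balls of radius $d/4$ around $\mathcal K$ cover at most $2^{r+0.82d}<2^d$ words. So some coset $\mathcal K'$ lies at distance more than $d/4$ from $\mathcal K$.

The items are the vectors $y\in\mathbb F_2^r$. For $v\in\mathbb F_2^d$, the database $\mathcal T_v$ consists of:

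- a fraction $1-\sigma$ of empty transactions;
- a fraction $\sigma-4g$ of transactions containing all items;
- for each $i\le d$, a fraction $4g/d$ of *special* transactions $\{y:(My)_i=v_i\}$.

Item $y$ has frequency $\sigma-4g\cdot\mathrm{dist}(My,v)/d$. If $v\in\mathcal K$, some item has frequency $\sigma$. If $v\in\mathcal K'$, all frequencies are below $\sigma-g\le\sigma'$.

For $v\in\mathcal K'$, nothing is misplaced at $\sigma$ when at least $(1-\sigma)t$ of the sampled transactions are empty. A binomial variable with parameters $t$ and $p>1/t$ reaches its mean with probability more than $1/4$ [7]. This gives the first claim.

Let $t'=\lfloor\nu/(80g)\rfloor$. Let $E$ be the event that $S_{t'}$ has at most $\nu$ special transactions and the algorithm halts by time $t'$ with all items declared non-frequent. Such a sample depends on at most $\nu$ coordinates of $v$. So $E$ has the same probability for uniform $v\in\mathcal K'$ as for uniform $v\in\mathcal K$, where it is at most $\delta$.

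For uniform $v\in\mathcal K'$, halting by time $t'$ implies $E$, or a wrong declaration, or more than $\nu$ special transactions. By Markov's inequality, the total probability is at most $2\delta+4gt'/\nu\le3/20$. Some fixed $v\in\mathcal K'$ satisfies the same bound. □

Suppose a reliable algorithm satisfied Theorem 5.1(iii) with some factor $c$ and an integer start-up time $t_0$, where $1/(1-\sigma)<t_0\le r/(2000cg)$. On this database it would halt by time $ct_0$ with probability more than $1/4-\delta\ge1/5$, a contradiction. The term $(\ln m)/g$ is therefore necessary for (iii), even if $1+\eta$ is relaxed to an arbitrary constant.

### 6.3 A Hybrid Algorithm

Theorem 5.1 makes no claim before the start-up time, and another rule may be faster there. Following the hybrid idea of [6], run MBAR and any other reliable algorithm on the same stream, each with confidence parameter $\delta/2$. Keep the first declaration made for each itemset. By the union bound the combination is reliable, and it classifies each itemset as early as the faster of the two runs.

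## 7 Conclusions

Past a start-up time in which $\ln|C|$ is divided only by the first power of the gap, certifying a sample costs an arbitrarily small fraction of the transactions needed to make it accurate. The guarantee holds for every database and is stated in terms of the errors of the sample actually drawn.

The results concern the number of transactions, and we have run no experiments. The constants in the rule of EBAR are small, but those in MBAR and in $t_0$ are too large for direct use. Unlike ASAR, MBAR also keeps counting itemsets after classifying them. It remains open whether this can be avoided, whether the term $\ln\ln|C|$ in $L$ is needed, and what the best dependence of $t_0$ on $\eta$ is.
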